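# HOW TO RECYCLE WHOLE POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which polytopes occur as faces of linear ordering polytopes. Up to affine equivalence, those with a simple vertex are exactly the stable set polytopes of polygon-circle graphs. This settles the question for full-dimensional set covering polytopes and for Boolean quadric polytopes. We also show that every $d$-dimensional face of the linear ordering polytope on $n$ nodes has extension complexity $2^{O(\sqrt{d\log n})}$. If such a face projects onto the stable set polytope of a graph with treewidth $w$ and maximum degree $\Delta$, then $d\log n=\Omega(w^2/\Delta^2)$.

## 1. Introduction

A standard way to understand a difficult polytope is to find familiar objects inside it. Fiorini [4] did this for inequalities. He turned every facet of a 0/1-polytope into a facet of an acyclic subgraph polytope, using a set covering polytope as an intermediate step. He also showed that critical facets of vertex covering polytopes yield facets of the linear ordering polytope $P^n_{\mathrm{LO}}$. His procedure handles one inequality at a time. When can we recycle the whole polytope at once?

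Call a polytope *recyclable* if it is affinely equivalent to a face of some linear ordering polytope. The strict form of the question asks which polytopes are recyclable. (With the acyclic subgraph polytope as target, all 0/1-polytopes would be, for a simple reason given in Section 6.) The relaxed form accepts a face that merely projects onto the given polytope, and asks how many dimensions must be wasted.

The answer to the strict form involves *polygon-circle graphs*, the intersection graphs of convex polygons inscribed in a circle. This class contains all circle, circular-arc, chordal and outerplanar graphs [12]. Here is a small graph that it misses.

**Example 1.** The prism consists of two triangles $a_1a_2a_3$ and $b_1b_2b_3$ and the edges $a_ib_i$. Suppose its vertices are represented by inscribed polygons. For $\{i,j,k\}=\{1,2,3\}$, the set $a_j\cup a_k$ is connected and avoids $b_i$. So some closed arc $\beta_i$ contains every corner of $b_i$ and no corner of $a_j$ or $a_k$. These three arcs meet pairwise. None is covered by the other two, because $\beta_i$ contains a corner of $a_i$. Three intervals of a line cannot have both properties, so the arcs cover the circle. But then $\beta_1$ contains all corners of $a_1$ and none of $a_2$, so $a_1$ and $a_2$ are disjoint, a contradiction.

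Our results are the following.

- A polytope with a simple vertex is recyclable if and only if it is affinely equivalent to the stable set polytope of a polygon-circle graph (Proposition 9). In particular, the recyclable full-dimensional set covering polytopes are the vertex covering polytopes of these graphs (Corollary 10). The six-dimensional vertex covering polytope of the prism is not even combinatorially equivalent to a face of any $P^n_{\mathrm{LO}}$.
- Every $d$-dimensional face of $P^n_{\mathrm{LO}}$, with or without a simple vertex, has extension complexity $2^{O(\sqrt{d\log n})}$ (Proposition 13). The exponent is optimal up to the factor $\sqrt{\log n}$. General $d$-dimensional 0/1-polytopes can require $2^{\Omega(d)}$ [18].
- If $n$ is polynomial in $m$, a face of $P^n_{\mathrm{LO}}$ that projects onto the stable set polytope of a cubic expander on $m$ vertices has dimension $\Omega(m^2/\log m)$. Dimension $O(m^2)$ always suffices (Corollary 15).

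The positive half of the first result comes from a procedure in three phases.

**Phase 1.** Replace each polygon by a connected system of chords.

**Phase 2.** Turn each chord into a node that has two possible places in a linear order.

**Phase 3.** Force the nodes coming from the same polygon to move together.

After the preliminaries of Section 2, we describe the procedure in Section 3. Section 4 proves the converse, and Section 5 treats arbitrary faces and their projections.

We end this introduction with the closest earlier work. Billera and Sarangarajan [1] found every 0/1-polytope among the faces of asymmetric traveling salesman polytopes, and Fiorini [3] characterized the faces of partial order polytopes up to affine equivalence. For linear orders, Maksimenko [14] proved that the Boolean quadric polytope of the complete graph $K_m$ is affinely equivalent to a face of $P^{2m}_{\mathrm{LO}}$. He also recorded Fiorini's observation that every stable set polytope is a projection of a face. We determine all graphs that can replace $K_m$ when more nodes are allowed, and show that the projection cannot be avoided in general.

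## 2. Preliminaries

Graphs are finite and simple, and logarithms are in base 2.

2.1. **The polytopes.** Let $N$ be a set of $n\ge2$ nodes. We identify a linear order $L$ on $N$ with the vector $x$ that has $x_{ij}=1$ if $i$ precedes $j$ and $x_{ij}=0$ otherwise. The convex hull of these vectors is $P^n_{\mathrm{LO}}$. An *interval* of $L$ is a set of consecutive nodes. The *acyclic subgraph polytope* $P^n_{\mathrm{AC}}$ is the convex hull of the characteristic vectors of the acyclic arc sets on $N$.

A *set covering polytope* has the form $\operatorname{conv}\{x\in\{0,1\}^V:Ax\ge\mathbf 1\}$ for a 0/1-matrix $A$. For a graph $G=(V,E)$, the *stable set polytope* $\mathrm{STAB}(G)$ is the convex hull of the characteristic vectors $\chi^S$ of the stable sets $S$. The *vertex covering polytope* is $\mathbf 1-\mathrm{STAB}(G)$. The *Boolean quadric polytope* is
$$\mathrm{BQP}(G)=\operatorname{conv}\{(s,p)\in\{0,1\}^V\times\{0,1\}^E:\ p_{uv}=s_us_v\text{ for all }uv\in E\}.$$
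Its face $p=0$ is a copy of $\mathrm{STAB}(G)$.

A vertex of a $d$-polytope is *simple* if it has exactly $d$ neighbors. The *extension complexity* $\operatorname{xc}(P)$ is the least number of facets of a polytope that maps affinely onto $P$. We will use the fact that a $d$-dimensional affine space contains at most $2^d$ 0/1-points, since its points are determined by $d$ of the coordinates.

2.2. **Inscribed polygons.** A *polygon* is the convex hull of finitely many points of a fixed circle, called its *corners*. We allow one or two corners. Two polygons with at least three corners each *overlap* if their interiors meet. They fail to overlap exactly when the circle splits into two closed arcs with the same ends, each containing the corners of one polygon.

**Lemma 1.** *The overlap graph of a finite family of polygons, each with at least three corners, is a polygon-circle graph.*

*Proof.* If several polygons share a corner $g$, give each its own copy of $g$ nearby. Arrange the copies so that a polygon whose next clockwise corner comes sooner gets a copy further clockwise, breaking ties arbitrarily. For small displacements, overlapping polygons still meet.

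Suppose that $T$ and $T'$ do not overlap, with their corners in the clockwise arcs $[g,h]$ and $[h,g]$ respectively. Then $T$ has a corner in the open arc $(g,h)$. So if $g$ is a common corner, the copy for $T$ comes after the copy for $T'$. At $h$ the roles are reversed. Hence the new corners of $T$ and $T'$ lie in disjoint arcs, and the new polygons are disjoint. □

2.3. **Colorings without rainbow triangles.** We include the short proof of a classical result.

**Lemma 2** (Gallai [6])**.** *Color the pairs of a finite set $W$, $|W|\ge2$, red, blue and white so that no triangle has all three colors. Regard each color as a graph on $W$.*

*(i) If $C$ is a component of one color and $v\notin C$, then all pairs between $v$ and $C$ have the same color.*

*(ii) Some color is disconnected.*

*Proof.* For (i), consider the triangles formed by $v$ and the edges of the component.

For (ii), delete an element $v$ from a smallest counterexample. Some color, say red, becomes disconnected. By (i), all pairs between two given red components have the same color. The element $v$ has a red pair into every component, a blue pair into some component $C$, and a white pair into some component $C'$. So all pairs from $C$ to other components are blue, and all pairs from $C'$ to other components are white. This is impossible, whether or not $C=C'$. □

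## 3. The procedure

The input is a nonempty family of polygons with intersection graph $G=(V,E)$.

**Phase 1: From polygons to chords.** It is folklore that polygon-circle graphs arise from circle graphs by contracting edges. We give a version with a size bound.

**Lemma 3.** *There is a family of at most $2|V|+8|E|$ chords with distinct ends whose intersection graph $H$ has the following property. Its vertex set is partitioned into nonempty connected sets $C_v$ ($v\in V$), and for $u\ne v$ there is an edge between $C_u$ and $C_v$ if and only if $uv\in E$.*

*Proof.* Two polygons meet exactly when they share a corner or have four corners that alternate between them. After discarding unnecessary corners, the polygons therefore have at most $|V|+4|E|$ corners in total.

Choose small disjoint arcs around the points used as corners. For each side of each polygon, draw a *long chord* between the two corresponding arcs. For each corner of each polygon, draw a *short chord* with both ends in the corresponding arc. Within an arc, place first the left ends of the short chords, then the ends of the long chords, and then the right ends of the short chords, in the same order as their left ends. Each short chord now crosses all other chords that have an end in its arc.

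Let $C_v$ consist of the chords drawn for polygon $v$. It is connected. Disjoint polygons give no crossing chords. Polygons with a common corner give crossing short chords. Polygons that meet without a common corner have crossing sides, and so give crossing long chords. □

**Phase 2: From chords to linear orders.**

**Lemma 4.** *If $H$ is the intersection graph of $h\ge1$ chords with distinct ends, then $\mathrm{BQP}(H)$ is affinely equivalent to a face of $P_{\mathrm{LO}}^{3h-1}$.*

*Proof.* Number the ends $1,\dots,2h$ along the circle, and let $\ell_v<r_v$ be the ends of chord $v$. As nodes, take the chords and $2h-1$ further nodes $z_1,\dots,z_{2h-1}$. Consider the face given by
$$x_{z_iz_j}=1\ \ (i<j),\qquad x_{z_iv}=1\ \ (i<\ell_v),\qquad x_{z_iv}=0\ \ (i\ge r_v).$$
The inequalities $x_{z_{\ell_v}v}\ge x_{z_{r_v-1}v}$ are valid on this face. Let $F$ be the face on which they are all tight.

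The nodes $z_i$ delimit $2h$ slots, numbered from left to right. The vertices of $F$ are the orders in which each chord $v$ occupies slot $\ell_v$ or slot $r_v$. Write $s_v=0$ in the first case and $s_v=1$ in the second. No slot is available to two chords, so the vertices of $F$ correspond bijectively to the vectors $s\in\{0,1\}^{V(H)}$.

We have $x_{z_iv}=s_v$ for $\ell_v\le i<r_v$. For chords with $\ell_u<\ell_v$, we have
$$x_{vu}=\begin{cases}0&\text{if }r_u<\ell_v,\\ s_u&\text{if }r_v<r_u,\\ s_u-s_us_v&\text{if }\ell_v<r_u<r_v.\end{cases}$$
The last case occurs exactly when $uv\in E(H)$. Thus the coordinates of $F$ and those of $\mathrm{BQP}(H)$ are affine functions of one another. □

**Phase 3: Tying the chords together.** The inequality $s_u+s_v-2p_{uv}\ge0$ is valid for $\mathrm{BQP}(H)$, and it is tight at a vertex exactly when $s_u=s_v$. Make it tight for every edge lying inside one of the connected sets of Lemma 3. The vertices of the resulting face are those with $s$ constant on each of these sets. Apart from repeated coordinates, this face is $\mathrm{BQP}(G)$. We have proved the following.

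**Proposition 5.** *If $G=(V,E)$ is a nonempty polygon-circle graph, then $\mathrm{BQP}(G)$ and $\mathrm{STAB}(G)$ are affinely equivalent to faces of $P^n_{\mathrm{LO}}$ for some $n\le6|V|+24|E|$.* □

## 4. What can be recycled

We now recover the polygons from the face. Fix a face $F$ of $P^n_{\mathrm{LO}}$ and a vertex $L_0$ of $F$. Name the nodes $1,\dots,n$ in the order $L_0$.

4.1. **Moves.** We use the coordinates $y_{ij}=x_{ji}$ for $i<j$, so that $L_0$ becomes the origin. In these coordinates, a vertex $I$ of $P^n_{\mathrm{LO}}$ is called a *move*, and the corresponding order is denoted by $L_I$. We also regard $I$ as the graph of pairs inverted by $L_I$. A vector is a move if and only if all the linear forms
$$y_{ij}\quad(i<j),\qquad y_{ij}+y_{jk}-y_{ik}\quad(i<j<k)\tag{1}$$
take values in $\{0,1\}$ on it.

Two moves are *compatible* if no form in (1) equals 1 on both. A nonzero move is *prime* if it is not a sum of two nonzero moves. Every move is a sum of prime moves, by induction on the number of inverted pairs. Part (ii) of the next lemma is a form of Young's adjacency criterion [19].

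**Lemma 6.** *(i) A sum of moves is a move if and only if its terms are pairwise compatible. In that case, it lies in $F$ if and only if all its terms do.*

*(ii) The neighbors of $0$ in $F$ are the prime moves in $F$.*

*Proof.* The first assertion of (i) follows from (1). The second holds because $F$ is the zero set of a linear form that is nonnegative on the polytope.

Suppose that $K\in F$ is a sum of nonzero moves $I$ and $J$. Then the segments $[0,K]$ and $[I,J]$ have the same midpoint, so $[0,K]$ is not an edge. Conversely, any prime move $K\in F$ is a nonnegative combination of neighbors of $0$ in $F$. Let $I$ be a neighbor with positive coefficient. Every form in (1) that equals 1 on $I$ is positive on $K$, and hence equals 1 on $K$. So $K-I$ is a move, and $K=I$. □

4.2. **The polygon of a move.** The *span* of a nonzero move is the smallest interval of $L_0$ containing all its inverted pairs. A *run* of a move $J$ is an interval of $L_0$ that appears in $L_J$ consecutively and in increasing order.

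**Lemma 7.** *(i) The components of a move $J$ are intervals of both $L_0$ and $L_J$.*

*(ii) If $J$ is prime and $C$ is an interval of both $L_0$ and $L_J$, then $C$ is a run of $J$ or contains its span. In particular, a prime move is connected on its span.*

*Proof.* If $ik$ is inverted and $i<j<k$, then $ij$ or $jk$ is inverted. So the components are intervals of $L_0$. No pair between different components is inverted, which gives (i).

For (ii), let $J'$ consist of the inverted pairs inside $C$. Both $J'$ and $J-J'$ are moves: the first rearranges $C$ within $L_0$, and the second is obtained by sorting $C$ within $L_J$. One of them must be zero. The last assertion follows by taking for $C$ a component with at least two nodes. □

Place points $g_0,\dots,g_n$ on a circle in this order. Extend every linear order by a first node $0$ and a last node $n+1$. Call $g_i$ a *breakpoint* of a move $I$ if $i+1$ does not immediately follow $i$ in $L_I$. For $I\neq0$, let $\Pi(I)$ be the polygon whose corners are the breakpoints.

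If $I$ has span $\{a,\dots,b\}$, then its first and last breakpoints are $g_{a-1}$ and $g_b$, and there is at least one more between them. Moreover, $\{a,\dots,b\}$ is a run of $J$ exactly when none of $g_a,\dots,g_{b-1}$ is a breakpoint of $J$. By the description of overlap in Subsection 2.2, we obtain:

$$\Pi(I),\ \Pi(J)\text{ do not overlap}\iff\text{the span of one of }I,J\text{ is a run of the other.}\tag{2}$$

Sums of moves have been studied through modular decomposition by Katthän [10] and by Dewji et al. [2]. The next lemma is in the same spirit, and gives the geometric statement that we need.

**Lemma 8.** *Let $I$ and $J$ be prime moves. If their polygons do not overlap, then they are compatible. If their polygons overlap and they are compatible, then $I+J$ is a sum of at least three nonzero moves.*

*Proof.* If the span of $I$ is a run of $J$, rearrange this run in $L_J$ as it appears in $L_I$. The resulting move is $I+J$. Together with (2), this proves the first assertion.

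Now let $I$ and $J$ be compatible. Color the pairs of $I$ red, those of $J$ blue, and the others white. Consider a triple $i<j<k$. By (1), a move that inverts some pair of the triple has $y_{ij}+y_{jk}\ge1$. If both $I$ and $J$ do so, then $I+J$ has $y_{ij}=y_{jk}=1$, and therefore $y_{ik}=1$. Hence no triangle has all three colors.

*Case 1. The spans differ.* We may assume that the span $C$ of $I$ does not contain that of $J$. By Lemma 7, $C$ is a red component. By Lemma 2(i), each node outside $C$ is inverted by $J$ with all of $C$ or with none of it. So $C$ is an interval of $L_J$, and by Lemma 7(ii) it is a run of $J$. Thus the polygons do not overlap.

*Case 2. Both spans equal $W$.* Red and blue are connected on $W$. By Lemma 2(ii), the white graph on $W$ has components $C_1,\dots,C_k$ with $k\ge2$. This graph consists of the pairs inverted by the reverse of the restriction of $L_{I+J}$ to $W$. So its components are intervals of $L_0$, which we number from left to right.

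As in Case 1, each $C_i$ is an interval of $L_I$ and of $L_J$, and hence a run of both. It follows that $I+J$ consists of all pairs between different sets $C_i$. By Lemma 2(i), any two of these sets are joined in a single color. Red and blue thus give two edge-disjoint connected graphs on $k$ vertices. So $2(k-1)\le\binom k2$, that is, $k\ge4$.

For $2\le j\le k$, let $M_j$ be the move that exchanges the neighboring intervals $C_1\cup\dots\cup C_{j-1}$ and $C_j$. Then $I+J=M_2+\dots+M_k$. □

4.3. **The characterization.**

**Proposition 9.** *Let $P$ be a polytope with a simple vertex $v$. Then $P$ is recyclable if and only if there is an affine equivalence from $P$ to the stable set polytope of a polygon-circle graph. The equivalence can be chosen to send $v$ to $0$.*

*Proof.* Sufficiency follows from Proposition 5. For necessity, assume that $P=F$ and $v=L_0$. The neighbors $I_1,\dots,I_d$ of $0$ in $F$ are linearly independent. Let $G$ be the graph on $\{1,\dots,d\}$ in which $i$ and $j$ are adjacent when $I_i$ and $I_j$ are incompatible.

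No nonzero move is compatible with itself. By Lemma 6, the vertices of $F$ are therefore exactly the sums $\sum_{i\in S}I_i$ with $S$ stable in $G$. So $s\mapsto\sum_i s_iI_i$ is a linear equivalence from $\mathrm{STAB}(G)$ to $F$.

Suppose that $I_i$ and $I_j$ are compatible and their polygons overlap. By Lemmas 8 and 6, $I_i+I_j$ is a sum of at least three terms from $I_1,\dots,I_d$. This contradicts linear independence. Hence $G$ is the overlap graph of the polygons $\Pi(I_i)$, and Lemma 1 applies. □

**Corollary 10.** *For a full-dimensional set covering polytope $Q$, the following are equivalent:*

*(i) $Q$ is recyclable;*

*(ii) $Q$ is combinatorially equivalent to a face of a linear ordering polytope;*

*(iii) $Q$ is the vertex covering polytope of a polygon-circle graph.*

*Moreover, $\mathrm{BQP}(G)$ is affinely, or combinatorially, equivalent to a face of a linear ordering polytope if and only if $G$ is a polygon-circle graph.*

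*Proof.* Proposition 5 shows that (iii) implies (i), and (i) implies (ii). Assume (ii). The polytope $P=\mathbf 1-Q$ contains $0$ and all unit vectors. So $0$ is a simple vertex, and the facets through it are given by $x_v=0$.

By Proposition 9, there is a combinatorial equivalence from $P$ to the stable set polytope of a polygon-circle graph that sends $0$ to $0$. After renaming coordinates, it matches the two facets $x_v=0$ for every $v$. A 0/1-vertex is determined by which of these facets contain it. The two polytopes are therefore equal, which gives (iii).

The last assertion follows from Proposition 5 and the fact that $\mathrm{STAB}(G)$ is a face of $\mathrm{BQP}(G)$. □

## 5. Recycling with waste

We now drop the assumption of a simple vertex. We show that a low-dimensional set of linear orders can be assembled from few intervals.

5.1. **Parsing linear orders.** A *parse* of $L$ is a binary tree of nonempty intervals. Its root is $N$, its leaves are the singletons, and each inner vertex is divided into an initial part $X$ and a final part $Y$. We call $(X,Y)$ a *split* of the parse. A family $\mathcal K$ of nonempty sets *parses* $L$ if some parse of $L$ uses only sets of $\mathcal K$. We write $[a,b]_L$ for the smallest interval of $L$ containing $a$ and $b$.

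**Lemma 11.** *Let $H$ be a graph on $N$, and let $\mathcal A$ be a family of subsets of $N$ containing $\emptyset$, $N$ and the singletons. There is a family $\mathcal K$ of at most $n|\mathcal A|^4$ sets that parses every order $L$ such that*

*(i) consecutive nodes of $L$ are adjacent in $H$, and*

*(ii) $[a,b]_L\in\mathcal A$ for every edge $ab$ of $H$.*

*Proof.* Let $\mathcal K$ consist of the node sets of the components of all induced subgraphs
$$H[A\setminus(A'\cup A''\cup A''')],\qquad A,A',A'',A'''\in\mathcal A.$$
Fix $L$ satisfying (i) and (ii). All its nonempty intervals are connected in $H$. Call the intervals in (ii) *arches*. We show by induction on $|K|$ that every nonempty interval of the form $K=A\setminus A'$, with $A,A'\in\mathcal A$, has a parse within $\mathcal K$. The case $K=N$ is the lemma.

Singletons belong to $\mathcal K$, so let $|K|\ge2$. Let $q$ be the last node of $K$ and put $K'=K\setminus\{q\}$. Both $K$ and $K'$ belong to $\mathcal K$. We are done if $|K'|=1$.

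Otherwise, list the inclusionwise maximal arches contained in $K'$ from left to right as $A_1,\dots,A_k$, and put $A_{k+1}=\emptyset$. By (i) they cover $K'$. Their left ends increase strictly, and so do their right ends. Hence the sets $B_i=A_i\setminus A_{i+1}$ are nonempty intervals that partition $K'$. Each has a parse within $\mathcal K$ by induction.

For $2\le i\le k$, the set $X_i=B_1\cup\dots\cup B_{i-1}$ is the part of $K'$ preceding $A_i$. An edge from $X_i$ to the part of $K'$ following $A_i$ would contradict the maximality of $A_i$. So $X_i$ is a component of $H[A\setminus(A'\cup\{q\}\cup A_i)]$, and it belongs to $\mathcal K$. We parse $K$ by splitting off $\{q\},B_k,\dots,B_2$ in turn. □

The next proof branches on dense parts and decomposes what is left. This strategy is familiar from algorithms for intersection graphs; see, for instance, Fox and Pach [5]. Here affine dimension takes the place of the number of edges.

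**Lemma 12.** *Let $\mathcal L$ be a set of linear orders on $N$ of affine dimension at most $d$. For every integer $r\ge1$, some family of at most*
$$2^{4r}\,n^{9+2\lfloor d/r\rfloor}$$
*sets parses all orders in $\mathcal L$. In particular, $2^{19\sqrt{d\log n}}$ sets suffice if $\log n\le d$.*

*Proof.* We use induction on $d$. For distinct nodes $a,b$, consider the linear map
$$\varphi_{ab}(x)=(x_{av}-x_{bv})_{v\ne a,b}.$$
If $a$ precedes $b$ in $L$, then $\varphi_{ab}(L)$ is the characteristic vector of the nodes strictly between them. Otherwise it is the negative of that vector. Call $\{a,b\}$ *light* if $\varphi_{ab}(\mathcal L)$ has affine dimension less than $r$, and *heavy* otherwise.

Let $H$ be the graph of light pairs. For a light pair and each of its two relative orders, at most $2^{r-1}$ sets occur as $[a,b]_L$ with $L\in\mathcal L$. Together with $\emptyset$, $N$ and the singletons, these sets form a family $\mathcal A$ of size at most $n^22^r$. By Lemma 11, at most $2^{4r}n^9$ sets parse all orders of $\mathcal L$ whose consecutive pairs are all light. If $d<r$, these are all the orders.

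For a heavy pair $\{a,b\}$, the orders of $\mathcal L$ in which $a$ and $b$ are consecutive satisfy $\varphi_{ab}=0$. Their affine dimension is thus at most $d-r$, and induction applies to them. There are fewer than $n^2$ heavy pairs, so the total number of sets is at most
$$2^{4r}n^9\bigl(1+(n^2-1)\,n^{2\lfloor d/r\rfloor-2}\bigr)\le2^{4r}n^{9+2\lfloor d/r\rfloor}.$$

Finally, suppose $\log n\le d$. Put $\sigma=\sqrt{d\log n}\ge1$ and $r=\lceil\sigma\rceil$. Then $4r\le8\sigma$, $9\log n\le9\sigma$ and $2(d/r)\log n\le2\sigma$. □

5.2. **The extension complexity of a face.** We convert parses into a linear program, following Martin, Rardin and Campbell [15].

**Proposition 13.** *Every face $F$ of $P^n_{\mathrm{LO}}$ of dimension $d\ge1$ satisfies*
$$\operatorname{xc}(F)\le2^{38\sqrt{d\log n}}.$$

*Proof.* If $d<\log n$, the bound holds because $F$ has at most $2^d$ vertices. Otherwise, let $\mathcal K$ be the family given by Lemma 12 for the vertices of $F$. Introduce a variable $\lambda_{X,Y}\ge0$ for each ordered pair of disjoint sets $X,Y\in\mathcal K$ with $X\cup Y\in\mathcal K$. Impose
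$$\sum_{X\cup Y=K}\lambda_{X,Y}=\sum_{K\in\{X,Y\}}\lambda_{X,Y}\qquad(K\in\mathcal K,\ 1<|K|<n).\tag{3}$$

The incidence vector of the splits of any parse within $\mathcal K$ is a solution. Conversely, take a nonzero solution. By (3), a pair in its support with largest union has union $N$. Starting from this pair, (3) lets us grow a whole parse inside the support. Subtracting the largest possible multiple of its incidence vector shrinks the support. So every solution is a nonnegative combination of parses.

Adding the equation $\sum_{X\cup Y=N}\lambda_{X,Y}=1$ therefore gives the convex hull of the parses. The map $\lambda\mapsto\sum\lambda_{X,Y}\chi^{X\times Y}$ sends each parse to its linear order. Its image contains $F$ and lies in $P^n_{\mathrm{LO}}$, so one more equation cuts out $F$. We have used at most $|\mathcal K|^2$ inequalities. □

The square root of $d$ cannot be improved. The polytope $\mathrm{BQP}(K_m)$ is a face of $P^{2m}_{\mathrm{LO}}$ of dimension $\binom{m+1}2$ [14], and its extension complexity is at least $1.5^m$ [8].

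5.3. **Projections onto stable set polytopes.** The next argument adapts Korhonen's lower bound for tropical circuits [11] to arbitrary affine maps. It uses two known facts about a graph $G$.

(T1) If $G$ has treewidth at least $4k$, there is a set $W\subseteq V(G)$ such that, whenever $|Z|<k$, some component of $G-Z$ contains more than half of $W$ (Robertson and Seymour [17]; see also [11, Lemma 14]).

(T2) Suppose that $G$ has maximum degree $\Delta\ge1$. Let $\mathcal Z$ be a family of vertex sets, each of size at least $k$. If $6|\mathcal Z|\le e^{k/(6\Delta)}$, then some stable set meets every member of $\mathcal Z$ [11, Lemma 13].

**Proposition 14.** *There is a constant $c>0$ with the following property. Let $G$ have treewidth $w$ and maximum degree $\Delta\ge1$. If an affine map $\pi$ sends a $d$-dimensional face $F$ of $P^n_{\mathrm{LO}}$ onto $\mathrm{STAB}(G)$, then*
$$d\log n\ge c\,(w/\Delta)^2.$$

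*Proof.* Since $d\ge|V(G)|>w$, we may assume that $\log n\le d$ and $w\ge8$. Put $k=\lfloor w/4\rfloor\ge2$, and take $W$ as in (T1). Call the component in (T1) the *big* component. We have $|W|\ge2$, as otherwise we could take $Z=W$. So a big component always contains an edge.

By Lemma 12, the vertices of $F$ are parsed by a family $\mathcal K$ of at most $2^{19\sqrt{d\log n}}$ sets. It suffices to prove $6|\mathcal K|^2>e^{k/(6\Delta)}$. Suppose that this fails.

For each stable set $S$, choose a vertex $L_S$ of $F$ with $\pi(L_S)=\chi^S$, and a parse of $L_S$ within $\mathcal K$. Let $\mathcal S_K$ be the family of stable sets whose parse uses the set $K$, and $\mathcal S_{X,Y}$ the family of those whose parse uses the split $(X,Y)$. Let $Z_K$ and $Z_{X,Y}$ be the sets of vertices of $G$ lying in no member of the respective family.

By (T2), some stable set $S^*$ meets every set $Z_{X,Y}$ of size at least $k$. But $S^*$ avoids $Z_{X,Y}$ for each split of its own parse. For these splits we therefore have
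$$Z_X,\ Z_Y,\ Z_{X\cup Y}\subseteq Z_{X,Y}\quad\text{and}\quad|Z_{X,Y}|<k.\tag{4}$$

Fix a set $K$ in the parse chosen for $S^*$. Let $\pi^K$ be obtained from the linear part of $\pi$ by keeping only the variables $x_{ij}$ with $i,j\in K$. For $S,S'\in\mathcal S_K$, put $\delta=\pi^K(L_{S'})-\pi^K(L_S)$. Exchange the internal orders of $K$ between $L_S$ and $L_{S'}$. The two new orders have the same sum as the old ones, so they lie in $F$. Hence
$$\chi^S+\delta,\ \ \chi^{S'}-\delta\ \in\ \mathrm{STAB}(G).\tag{5}$$

If $S$ and $S'$ agree at a vertex $v$, then (5) forces $\delta_v=0$. So the $v$-coordinate of $\pi^K(L_S)$, for $S\in\mathcal S_K$, depends only on whether $v\in S$. When both cases occur, let $\theta_K(v)$ be its value for $v\in S$ minus its value for $v\notin S$.

Let $uv$ be an edge of $G-Z_K$. Choose $S,S'\in\mathcal S_K$ with $u\in S$ and $v\in S'$. The edge inequality for $uv$, applied to $\chi^S+\delta$, reads $1-\theta_K(u)+\theta_K(v)\le1$. By symmetry, $\theta_K(u)=\theta_K(v)$. Thus $\theta_K$ has a constant value $\theta(K)$ on the big component of $G-Z_K$. By definition, $\theta(N)=1$, and $\theta(K)=0$ if $K$ is a singleton.

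Now consider a split $(X,Y)$ of the same parse. Take an edge $uv$ in the big component of $G-Z_{X,Y}$, and $S,S'\in\mathcal S_{X,Y}$ with $u\in S$ and $v\in S'$. By (4), $v$ lies in the big components of $G-Z_X$, $G-Z_Y$ and $G-Z_{X\cup Y}$. The orders $L_S$ and $L_{S'}$ agree on all pairs between $X$ and $Y$. Comparing $v$-coordinates gives
$$\theta(X\cup Y)=\theta(X)+\theta(Y).$$
Induction from the leaves yields $\theta(N)=0$, a contradiction. □

Cubic expanders have treewidth linear in their number of vertices [7]. On the other hand, the stable set polytope of any graph on $m$ vertices is a projection of a face of $\mathrm{BQP}(K_m)$. Together with [14], this gives nearly matching bounds.

**Corollary 15.** *Let $G$ be an $m$-vertex member of a fixed family of cubic expanders. Every face of $P^n_{\mathrm{LO}}$ that maps affinely onto $\mathrm{STAB}(G)$ has dimension $\Omega(m^2/\log n)$. For $n=2m$, there is such a face of dimension at most $\binom{m+1}{2}$.* □

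## 6. Further Remarks

The obstructions above disappear for the acyclic subgraph polytope. This follows from the usual node-splitting reduction, as in Karp [9].

**Proposition 16.** *Every 0/1-polytope is affinely equivalent to a face of some $P^n_{\mathrm{AC}}$. For the stable set polytope of an $m$-vertex graph, $n=2m$ suffices.*

*Proof.* For a digraph $D$, possibly with loops, let $P(D)$ be the convex hull of the characteristic vectors of the node sets inducing acyclic subgraphs. Replace each node $v$ by two nodes $v^-,v^+$. Set $x_{u^+v^-}=1$ for each arc $uv$ of $D$, leave the variables $x_{v^-v^+}$ free, and set all others to 0. This defines a face of an acyclic subgraph polytope equivalent to $P(D)$. If $D$ arises from a graph $G$ by replacing edges with 2-dicycles, then $P(D)=\mathrm{STAB}(G)$.

Now let $U\subseteq\{0,1\}^d$. To *link* two nodes is to join them by a 2-dicycle. For each $i$, take linked nodes $p_{i,0}$ and $p_{i,1}$. For each $t\in\{0,1\}^d\setminus U$, take a dicycle on new nodes $q_{t,1},\dots,q_{t,d}$, and link $q_{t,i}$ to $p_{i,1-t_i}$.

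Requiring exactly one node of each link defines a face of $P(D)$. A set meeting this requirement is determined by a vector $s\in\{0,1\}^d$: it consists of the nodes $p_{i,s_i}$ and the nodes $q_{t,i}$ with $t_i=s_i$. It is acyclic exactly when $s\in U$. So the face is affinely equivalent to $\operatorname{conv}U$. □

Pergel [16] proved that recognizing polygon-circle graphs is NP-complete. By Corollary 10, it is therefore NP-complete to decide, given a graph, whether its vertex covering polytope is recyclable. Also, the octahedron $P^3_{\mathrm{LO}}$ is not affinely equivalent to a face of any stable set polytope [13, Theorem 13]. With Example 1, this shows that linear ordering polytopes and stable set polytopes are incomparable under the affine reductions of [13].

Two questions remain open. We have not classified the faces without a simple vertex. We also do not know whether the factor $\log n$ can be removed from Propositions 13 and 14. In particular, our bounds do not exclude recycling an expander with only linear waste by using exponentially many nodes.
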